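\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{{\noindent\it Proof:}\quad}{\hfill$\square$\par\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title{Tight Convergence Bounds for FedCross under Arbitrary Collaborator Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCross is a Federated Learning (FL) method that trains $K$ middleware models and fuses each of them with one collaborator, which receives weight $\gamma$. Its known $O(1/t)$ guarantee for strongly convex losses requires bounded gradients, full participation, and a fixed cyclic choice of collaborators. It therefore misses the lowest-similarity rule that FedCross uses by default. We prove a bound for \emph{every} selection rule, with partial participation and unbounded gradients. If each model is selected at most $D$ times per round, the worst-case limiting squared error is $\Theta\big(\gamma K\frac{\log D}{\log K}\cdot\frac{V}{\mu^2}\big)$, where $V$ is the gradient variance per round and $\mu$ is the strong convexity constant. This error is zero for $D=1$, but already within a factor $\log K$ of its maximum for $D=2$. For the lowest-similarity rule we also prove a matching finite-time lower bound. Up to constants, it is the worst of all rules, and it can fail to converge even with identical clients. Finally, we show that a server-side calibration gives any rule linear speedup with no extra communication.
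\end{abstract}

\section{Introduction}

Federated Learning (FL) lets many clients train a model while their data stay local. In the standard method, FedAvg \cite{fedavg}, the server averages all uploads into one model after each round. Hu et al.\ \cite{fedcross} proposed an alternative, FedCross, in which the server keeps $K$ middleware models and sends them to randomly chosen clients. Each returned model is fused with a single collaborator, with weights $\alpha$ and $\gamma=1-\alpha$. The models are averaged only for deployment.

Although FedCross performs well in the experiments of \cite{fedcross}, its theory covers a different configuration. The convergence theorem assumes that all clients participate and that collaborators follow a fixed cyclic order. The main experiments sample $10\%$ of the clients and let each model select the model \emph{least similar} to it. Such a selection depends on the gradient noise, and several models may select the same collaborator. Fusion then moves the average of the models, so the usual analyses of local and decentralized SGD do not apply.

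As a motivating example, place $K$ equal models on a line and let a rare update move one of them by $1$. Averaging moves every model by $1/K$. If each model instead selects the farthest one, then the displaced model and the other $K-1$ approach each other at equal speed and meet at $1/2$. The rare update is thus counted $K/2$ times. A smaller learning rate does not help, since it shrinks this distortion and the useful updates by the same factor. This raises the question of \emph{how much error collaborator selection can cause, and which property of the rule controls it}.

We answer this question in terms of the \emph{load} $D$ of a rule, the largest number of models that may select the same collaborator. Let $V=\sigma^2/E+\zeta^2$, where $\sigma^2$ is the gradient variance, $E$ is the number of local steps, and $\zeta^2$ is the heterogeneity at the optimum. Once the number of rounds $R$ exceeds the condition number, our bound on the squared error is, apart from the decaying initial error,
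\begin{equation}\label{eq:intro}
O\Big(\frac{V}{\mu^2}\Big[\frac1R+K\min\big\{\gamma^2R,\ \gamma\log_KD\big\}\Big]\Big).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:intro} for all rules, including adaptive and adversarial ones (Theorem~\ref{thm:upper}). The proof rests on a moment inequality for $\ell_p$ norms that saves a factor $\log K$ over the usual smoothness estimate.
\item We prove linear speedup for the cyclic rule, and for any rule after a server-side calibration (Theorem~\ref{thm:speedup}). With full participation, the coefficient $E^2G^2$ of $1/t$ in \cite{fedcross}, where $G$ bounds the gradients, becomes $\sigma^2/K$.
\item We show that the limit of \eqref{eq:intro} is tight for every load, and that the lowest-similarity rule attains the whole finite-time bound (Theorem~\ref{thm:lower}).
\end{itemize}
Section~\ref{sec:pre} gives the setting and reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:con} summarizes them.

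\section{Preliminaries and Related Work}\label{sec:pre}

\subsection{Preliminaries}
There are $N$ clients with losses $f_c:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $w^\star$ of $F=\frac1N\sum_cf_c$. The server holds $K$ models, where $2\le K\le N$, all initialized at $w_0$. Round $r=0,1,\dots$ of FedCross has three steps.
\begin{itemize}
\item \textbf{Dispatching.} Independently of the past, the server draws a uniformly random list of distinct clients $c_r(1),\dots,c_r(K)$ and sends $w_r^i$ to client $c_r(i)$.
\item \textbf{Local training.} Starting from $x^i_{rE}=w_r^i$, the client runs
\[x^i_{t+1}=x^i_t-\eta_t\big(\nabla f_{c_r(i)}(x^i_t)+\xi^i_t\big),\qquad rE\le t<(r+1)E,\]
where $\xi_t^i$ is the gradient noise. It uploads the result $v^i_{r+1}$.
\item \textbf{Cross-aggregation.} The server selects $\co_r(i)\ne i$ and sets
\begin{equation}\label{eq:cross}
w^i_{r+1}=(1-\gamma_r)v^i_{r+1}+\gamma_rv^{\co_r(i)}_{r+1},
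\end{equation}
where the weights $\gamma_r\in(0,1/2]$ are deterministic.
\end{itemize}
The output after $R$ rounds is $\overline w_R$. A bar always denotes the average over the $K$ models.

The \emph{in-order} rule takes $\co_r(i)=i+1+(r\bmod(K-1))$ modulo $K$. The \emph{lowest-} and \emph{highest-similarity} rules take the upload with the smallest and the largest cosine similarity to $v^i_{r+1}$, with ties broken arbitrarily. We use the ordinary cosine, as named in the text of \cite{fedcross}; the formula printed there adds the two norms instead of multiplying them.

\subsection{Related Work on the Convergence of Model Mixing}
Existing guarantees fall into three categories.

The \emph{analyses with prescribed mixing} include the theorem of \cite{fedcross}, which adapts the FedAvg proof of Li et al.\ \cite{li}. For the in-order rule with $K=N$, it bounds the loss after $t$ steps by $O(LB/(\mu^2t))$ plus an $O(1/t)$ initial term. Here $B=10L\Gamma+4(E-1)^2G^2$ and $\Gamma=F(w^\star)-\frac1N\sum_c\min f_c$. Koloskova et al.\ \cite{kol} obtain linear speedup without bounded gradients for doubly stochastic mixing that is independent of the iterates. Recent work refines the dependence on the spectrum \cite{tks} and gives a Markov chain analysis \cite{vmd}. Closest to FedCross is Teleportation \cite{tele}, which moves models to randomly sampled nodes. It is analyzed for non-convex losses, one local step, and a fixed doubly stochastic matrix.

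The \emph{analyses with state-dependent mixing} let the models determine their partners. For example, Verma et al.\ \cite{dissent} prove convergence when the agents that disagree most average their states. Their proof uses double stochasticity, which the similarity rules of FedCross lack.

The \emph{analyses with unbalanced mixing} allow matrices that are only row-stochastic. Liang et al.\ \cite{liang} study optimization over time-varying networks of this kind. Wu et al.\ \cite{wu} bound the asymptotic error of robust aggregation rules that stay close to a fixed row-stochastic matrix. Karimireddy et al.\ \cite{khj} show that skewed noise biases median-type aggregators even without attackers, and our hard instances borrow this use of skewed noise.

To our knowledge, no earlier result gives the rate of FedCross with similarity-based selection, or determines how the error of adaptive row-stochastic mixing depends on the load.

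\section{Our Analysis of FedCross}\label{sec:upper}

\subsection{Overview}
A \emph{rule} may choose $\co_r$ from the entire history, the current uploads, and its own randomness. It has \emph{load} at most $D$ if $|\co_r^{-1}(j)|\le D$ always holds. The in-order rule has load $1$, and every rule has load at most $K-1$. We impose no connectivity condition.

We track the $\ell_p$ norm of the $K$ distances to $w^\star$. A larger $p$ makes this norm less sensitive to repeated selection but more sensitive to noise. Lemmas~\ref{lem:round} and~\ref{lem:lp} bound the effect of noise, Lemma~\ref{lem:aggr} bounds the effect of selection, and Theorem~\ref{thm:upper} balances the two.

\subsection{Convergence Analysis}

\subsubsection{Notations}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\Ex_r$ for expectation given the history before the dispatch of round $r$. Let $\kappa=L/\mu$ and $\Delta_0=\|w_0-w^\star\|^2$. Unless stated otherwise, we use the learning rate of \cite{fedcross}, indexed from zero, and measure time by $s_r$:
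\[\eta_t=\frac{2}{\mu(t+\lambda)},\qquad\lambda=\max\{10\kappa,E\},\qquad s_r=r+\frac\lambda E,\qquad S=s_R.\]
As in \cite{stich}, we sum recursions with polynomial weights. Put
\[\omega_t=\frac{(t+\lambda-1)(t+\lambda-2)(t+\lambda-3)}{E^3},\qquad\Omega_r=\omega_{rE},\qquad\beta_t=\omega_{t+1}\eta_t.\]
Then $\omega_{t+1}(1-\frac32\mu\eta_t)=\omega_t$. Since $\lambda\ge\max\{10,E\}$, every step $t$ of round $r$ satisfies
\begin{equation}\label{eq:weights}
\frac{s_r^3}2\le\Omega_r\le s_r^3,\qquad\frac{s_r^2}{\mu E}\le\beta_t\le\frac{8s_r^2}{\mu E},\qquad\eta_t\le\min\Big\{\frac1{5L},\frac2{\mu Es_r}\Big\}.
\end{equation}

\subsubsection{Proofs of Key Lemmas}
All results use the following assumptions.

\begin{assumption}\label{a1}
Each $f_c$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
Given everything before step $t$, including the current dispatch, $\xi_t^1,\dots,\xi_t^K$ are independent, have mean zero, and have second moments at most $\sigma^2$.
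\end{assumption}
\begin{assumption}\label{a3}
$\frac1N\sum_c\|\nabla f_c(w^\star)\|^2\le\zeta^2$.
\end{assumption}

The last assumption is no restriction, since smoothness gives it with $\zeta^2=2L\Gamma$. Recall that $V=\sigma^2/E+\zeta^2$. In round $r$, split the stochastic gradient of model $i$ into
\[d_t^i=\nabla f_{c_r(i)}(x_t^i)-\nabla f_{c_r(i)}(w^\star),\qquad n_t^i=\nabla f_{c_r(i)}(w^\star)+\xi_t^i.\]
Strong convexity and co-coercivity give
\begin{equation}\label{eq:coco}
2\langle x_t^i-w^\star,d_t^i\rangle\ge\tfrac32\mu\|x_t^i-w^\star\|^2+\tfrac1{2L}\|d_t^i\|^2.
\end{equation}
We say that a sequence $(n_t)$ in round $r$ has \emph{level} $V'$ if, for all deterministic $\theta_t\in[0,1]$,
\[\Ex_r\sum_t\theta_tn_t=0,\qquad\Ex_r\Big\|\sum_t\theta_tn_t\Big\|^2\le E^2V'.\]
The sequence $(n_t^i)$ has level $V$, because $c_r(i)$ is uniform and the $\xi_t^i$ are martingale differences. By the variance formula for sampling without replacement, $(\overline n_t)$ has level
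\[V_K=\frac1K\Big(\frac{\sigma^2}E+\frac{N-K}{N-1}\zeta^2\Big).\]

\begin{lemma}[One round of local training]\label{lem:round}
Let $t_0=rE$, $t_1=t_0+E$, and $z_{t+1}=z_t-\eta_t(d_t+n_t)$ for $t_0\le t<t_1$. Suppose that $(n_t)$ has level $V'$ and that, for some real random variables $b_t$,
\[2\langle z_t,d_t\rangle\ge\tfrac32\mu\|z_t\|^2+\tfrac3{10L}\|d_t\|^2-b_t.\]
Then there are a random vector $Y$ and a random number $W\ge0$ such that $\Ex_rY=0$, $\Ex_r(\|Y\|^2+W)\le128(s_r+20\kappa)V'/\mu^2$, and, on every sample path,
\[\Omega_{r+1}\|z_{t_1}\|^2\le\big\|\sqrt{\Omega_r}\,z_{t_0}-Y\big\|^2+W+\sum_t\beta_tb_t.\]
\end{lemma}

\begin{proof}
Since $\eta_t\le1/(5L)$,
\[\|z_t-\eta_td_t\|^2\le(1-\tfrac32\mu\eta_t)\|z_t\|^2-\tfrac{\eta_t}{10L}\|d_t\|^2+\eta_tb_t.\]
Expand $\|z_{t+1}\|^2$, multiply by $\omega_{t+1}$, and sum over the round:
\[\Omega_{r+1}\|z_{t_1}\|^2\le\Omega_r\|z_{t_0}\|^2+\sum_t\beta_t\Big[b_t-\frac{\|d_t\|^2}{10L}-2\langle z_t-\eta_td_t,n_t\rangle+\eta_t\|n_t\|^2\Big].\]
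Let $Z_u=\sum_{t=u}^{t_1-1}\beta_tn_t$, with $Z_{t_1}=0$. Substitute $z_t-\eta_td_t=z_{t_0}-\sum_{u\le t}\eta_ud_u-\sum_{u<t}\eta_un_u$ and exchange the sums. The terms containing noise then add up to
\[-2\langle z_{t_0},Z_{t_0}\rangle+2\sum_u\eta_u\langle d_u,Z_u\rangle+\sum_u\frac{\|Z_u\|^2-\|Z_{u+1}\|^2}{\omega_{u+1}}.\]
As $\omega_u$ is increasing, summation by parts bounds the last sum by $\|Z_{t_0}\|^2/\Omega_r$. Young's inequality gives
\[2\eta_u\langle d_u,Z_u\rangle\le\frac{\beta_u}{10L}\|d_u\|^2+\frac{10L\eta_u}{\omega_{u+1}}\|Z_u\|^2.\]
The pathwise claim follows with $Y=Z_{t_0}/\sqrt{\Omega_r}$ and $W=10L\sum_u\eta_u\|Z_u\|^2/\omega_{u+1}$. By \eqref{eq:weights}, $\Ex_r\|Z_u\|^2/\Omega_r\le128s_rV'/\mu^2$ and $10L\sum_u\eta_u\le20\kappa/s_r$. These give the moment bound.
\end{proof}

The standard smoothness estimate for $\|\cdot\|_p^2$, which underlies Nemirovski's inequality \cite{nem}, multiplies the variance of every coordinate by $p-1$. The next lemma reduces the average multiplier to $O(1+p/\ln K)$. This saving is what makes the dependence on the load tight.

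\begin{lemma}[An $\ell_p$ moment inequality]\label{lem:lp}
Let $p\ge2$ and $a\in[0,\infty)^K$. Let $X_1,\dots,X_K\ge0$ be random variables, not necessarily independent, with $\Ex X_i^2\le a_i^2+\nu^2$ and $\Ex(X_i-a_i)^2\le\nu^2$. Then
\[\Ex\|X\|_p^2\le\|a\|_p^2+K\Big(2+\frac{3p}{\ln K}\Big)\nu^2.\]
\end{lemma}

\begin{proof}
If $p=2$ or $a=0$, use $\|X\|_p^2\le\sum_iX_i^2$. Otherwise, rescale so that $\|a\|_p=1$. Define
\[g(s)=\min\{s,1\}^{p-2},\qquad\varphi(y)=\int_0^y2sg(s)\,ds=\tfrac2p\min\{y,1\}^p+(y^2-1)_+.\]
By the triangle inequality in $\ell_{p/2}$ and the bound $y^{2/p}\le1-\frac2p+\frac2py$,
\begin{equation}\label{eq:sep}
\|X\|_p^2\le\Big(\sum_i\min\{X_i,1\}^p\Big)^{2/p}+\sum_i(X_i^2-1)_+\le1+\sum_i\big(\varphi(X_i)-\varphi(a_i)\big).
\end{equation}
Put $k_i=(1-a_i^{p-1})/(1-a_i)$, with $k_i=p-1$ if $a_i=1$. We claim that
\[s\,|g(s)-g(a_i)|\le k_i|s-a_i|\qquad\text{for all }s\ge0.\]
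For $s\le1$, the left side is at most $|s^{p-1}-a_i^{p-1}|$, and convexity of $s^{p-1}$ gives the claim. For $s>1$ and $a_i<1$, use $s\le(s-a_i)/(1-a_i)$ and $1-a_i^{p-2}\le1-a_i^{p-1}$. For $s>1=a_i$, the left side is zero. Integrating the claim gives
\[\varphi(X_i)-\varphi(a_i)\le g(a_i)(X_i^2-a_i^2)+k_i(X_i-a_i)^2.\]
Since $0\le g\le1$, inequality \eqref{eq:sep} yields $\Ex\|X\|_p^2\le1+(K+\sum_ik_i)\nu^2$.

It remains to sum $k_i\le\min\{p,1/(1-a_i)\}$. At most $\sqrt K$ indices have $a_i^p\ge K^{-1/2}$, and together they contribute at most $p\sqrt K\le pK/\ln K$. Every other index has $a_i\le e^{-\ln K/(2p)}$. For these, $1/(1-e^{-y})\le1+1/y$ gives $k_i\le1+2p/\ln K$.
\end{proof}

\begin{lemma}[One cross-aggregation]\label{lem:aggr}
Let $\Phi(w)=(\sum_i\|w^i-w^\star\|^p)^{1/p}$. A rule of load at most $D$ satisfies, on every sample path,
\[\Phi(w_{r+1})\le\big(1+\gamma_r(D^{1/p}-1)\big)\Phi(v_{r+1}).\]
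\end{lemma}

\begin{proof}
Each upload is selected at most $D$ times, so $\sum_i\|v_{r+1}^{\co_r(i)}-w^\star\|^p\le D\,\Phi(v_{r+1})^p$. Now apply Minkowski's inequality to \eqref{eq:cross}.
\end{proof}

The three lemmas combine into our main upper bound.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, let $R\ge1$, and put $m=\sum_{r<R}\gamma_r$. For every rule of load at most $D$, where $1\le D\le K-1$,
\begin{equation}\label{eq:main}
\frac1K\sum_i\Ex\|w_R^i-w^\star\|^2\lesssim\frac{s_0^3}{S^3}\Delta_0+\frac V{\mu^2S}\Big(1+\frac\kappa S\Big)\Big(1+K\min\{m^2,\ m\log_KD\}\Big).
\end{equation}
The same bound holds for $\Ex\|\overline w_R-w^\star\|^2$ and for $\frac2L\big(\Ex F(\overline w_R)-F(w^\star)\big)$.
\end{thm}

\begin{proof}
Let $b=\ln(1+1/m)$ and $p=\max\{2,(\ln D)/b\}$, so that $D^{1/p}-1\le1/m$. By \eqref{eq:coco}, Lemma~\ref{lem:round} applies to $z_t=x_t^i-w^\star$ with $b_t=0$. Call its outputs $Y^i$ and $W^i$, and set
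\[a_i=\sqrt{\Omega_r}\,\|w_r^i-w^\star\|,\qquad X_i=\Big(\big\|\sqrt{\Omega_r}(w_r^i-w^\star)-Y^i\big\|^2+W^i\Big)^{1/2},\qquad\nu_r^2=\frac{128(s_r+20\kappa)V}{\mu^2}.\]
Then $\sqrt{\Omega_{r+1}}\,\|v_{r+1}^i-w^\star\|\le X_i$ and $\Ex_rX_i^2\le a_i^2+\nu_r^2$. The triangle inequality in $\mathbb R^{d+1}$ gives $(X_i-a_i)^2\le\|Y^i\|^2+W^i$. Hence Lemma~\ref{lem:lp} applies under $\Ex_r$, and with Lemma~\ref{lem:aggr} it gives
\[\Omega_{r+1}\Ex\Phi(w_{r+1})^2\le e^{2\gamma_r/m}\Big[\Omega_r\Ex\Phi(w_r)^2+K\Big(2+\frac{3p}{\ln K}\Big)\nu_r^2\Big].\]
The exponential factors multiply to $e^2$. Moreover, $\frac1K\sum_i\|w^i-w^\star\|^2\le K^{-2/p}\Phi(w)^2$, with equality at initialization. Therefore
\[\frac{\Omega_R}K\sum_i\Ex\|w_R^i-w^\star\|^2\le e^2\Big(\Omega_0\Delta_0+3\Lambda\sum_{r<R}\nu_r^2\Big),\qquad\Lambda=K^{1-2/p}\Big(1+\frac p{\ln K}\Big).\]
If $p=2$, then $\Lambda\le4$. Otherwise $\Lambda=Ke^{-2y}(1+1/y)$, where $y=b/\log_KD\ge b$. Using $e^{-b}=m/(1+m)$ and $1/b\le1+m$, we obtain both
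\[\Lambda\le\frac{Ke^{-y}}y\le\frac{Ke^{-b}\log_KD}b\le Km\log_KD\qquad\text{and}\qquad\Lambda\le Ke^{-2b}\Big(1+\frac1b\Big)\le2Km^2.\]
Since $\sum_{r<R}\nu_r^2\lesssim S(S+\kappa)V/\mu^2$ and $\Omega_R\ge S^3/2$, this proves \eqref{eq:main}. The last claim follows from Jensen's inequality and smoothness.
\end{proof}

For the in-order rule, $D=1$ and the selection term vanishes. After $t=RE$ steps we have $ES=t+\lambda$, so Theorem~\ref{thm:upper} replaces the constant $B$ of \cite{fedcross} by $(\sigma^2+E\zeta^2)(1+\kappa/S)$. Under a gradient bound we may take $\sigma,\zeta\le G$, and $\kappa/S\le E/10$ always holds. The new constant is thus $O(B)$ for $E\ge2$, and it is $O(B/E)$ once $R\ge\kappa$. (For $E=1$, $B$ omits a necessary $\sigma^2$ term.) Our proof uses the random dispatch in the algorithm of \cite{fedcross}, whereas the proof given there keeps each model on one client.

For an arbitrary rule, including both similarity rules, Theorem~\ref{thm:upper} has three consequences.
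\begin{itemize}
\item If $\gamma_r=\gamma$ is constant, the limiting squared error is $O(\gamma K\log_KD\cdot V/\mu^2)$.
\item If $\gamma_r\to0$, however slowly, then $m/R\to0$ and FedCross converges to $w^\star$ in mean square.
\item If $m\le K^{-1/2}$, the rule satisfies the same $O(1/t)$ bound as a rule of load $1$.
\end{itemize}

\subsection{Training Acceleration by Balanced Aggregation}

The bound \eqref{eq:main} does not improve as $K$ grows. A speedup becomes possible when aggregation preserves the average and brings the models together. Let $\Xi(w)=\frac1K\sum_i\|w^i-\overline w\|^2$. We call an aggregation scheme \emph{balanced with mixing time $\tau$} if there are deterministic quadratic forms $P_r$ with $\Xi\le P_r\le\tau\Xi$ such that, on every sample path,
\[\overline w_{r+1}=\overline v_{r+1},\qquad\Xi(w_{r+1})\le\Xi(v_{r+1}),\qquad P_{r+1}(w_{r+1})\le P_r(v_{r+1})-\Xi(v_{r+1}).\]

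The server can balance any rule by \emph{calibration}. It computes the fused models $u^i$ from \eqref{eq:cross} with a constant $\gamma$, and then stores
\[w_{r+1}^i=\overline v_{r+1}+\theta(u^i-\overline u),\]
where $\theta$ is the largest number in $[0,1]$ for which $\Xi(w_{r+1})\le(1-\gamma)\Xi(v_{r+1})$. This takes $O(Kd)$ operations and no communication.

\begin{lemma}\label{lem:mix}
Let $\gamma_r=\gamma$. Every calibrated rule is balanced with $\tau=1/\gamma$. The in-order rule, without calibration, is balanced with $\tau=2+8/\gamma+2(K^2/\gamma)^{1/3}$.
\end{lemma}

\begin{proof}
For a calibrated rule, take $P_r=\Xi/\gamma$. The in-order rule applies circulant doubly stochastic matrices $M_r$, which satisfy the first two conditions. The third holds with equality for
\[P_r(w)=\sum_{n\ge0}\Xi(M_{r+n-1}\cdots M_rw),\]
where the term $n=0$ is $\Xi(w)$. It remains to bound this sum.

A round with shift $j$ multiplies the squared norm of a nonconstant Fourier mode by
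\[1-4\gamma(1-\gamma)\sin^2(j\psi)\le e^{-2\gamma\sin^2(j\psi)},\]
where $\psi\in[\pi/K,\pi/2]$ is a multiple of $\pi/K$ determined by the mode. Shifts divisible by $K$ contribute nothing. So the sum of $\sin^2(j\psi)$ over $n\ge2$ successive rounds is at least its sum over some $n$ consecutive integers.

Let $h=\min\{\lfloor n/2\rfloor,\lfloor\pi/(2\psi)\rfloor\}$ and $y=h\psi$. Then $\min\{n\pi/(3K),\pi/4\}\le y\le\pi/2$, and for all $x$,
\[\sin^2x+\sin^2(x+y)\ge1-\cos y\ge4y^2/\pi^2\ge\tfrac14\min\{n^2/K^2,1\}.\]
There are at least $n/2$ pairs $(j,j+h)$, and each integer lies in at most two of them. Hence $n$ rounds multiply $\Xi$ by at most $\exp(-\frac\gamma8\min\{n^3/K^2,n\})$. Summing over $n$ and comparing with integrals gives $P_r\le\tau\Xi$.
\end{proof}

\begin{thm}\label{thm:speedup}
Under Assumptions \ref{a1}--\ref{a3}, every balanced scheme with mixing time $\tau$ satisfies
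\[\Ex\|\overline w_R-w^\star\|^2\lesssim\frac{s_0^3}{S^3}\Delta_0+\frac{V_K}{\mu^2S}+\frac{\kappa\tau V}{\mu^2S^2}.\]
\end{thm}

\begin{proof}
Let $Q_t=\frac1K\sum_i\|d_t^i\|^2$ and $h_r=2/(\mu s_r)$. Define
\[e_r=\Ex\|\overline w_r-w^\star\|^2,\qquad\chi_r=\Ex\Xi(w_r),\qquad p_r=\Ex P_r(w_r),\qquad q_r=\frac1E\sum_{t\text{ in round }r}\Ex Q_t.\]
Let $r_0$ be the first $r\ge0$ with $s_r\ge800\kappa\tau$. Balanced aggregation does not increase $\frac1K\sum_i\|w^i-w^\star\|^2=\|\overline w-w^\star\|^2+\Xi(w)$. Applying Lemma~\ref{lem:round} to each model therefore gives
\begin{equation}\label{eq:early}
\Omega_r(e_r+\chi_r)\lesssim s_0^3\Delta_0+r\kappa\tau V/\mu^2\qquad(r\le r_0).
\end{equation}
This proves the theorem for $R\le r_0$. From now on, let $r\ge r_0$.

Within round $r$, write $x_t=w_r-\delta-\epsilon$, where $\delta^i$ and $\epsilon^i$ are the partial sums of $\eta_ud_u^i$ and $\eta_un_u^i$. Then $\Ex\Xi(\delta)\le h_r^2q_r$, $\Ex\Xi(\epsilon)\le h_r^2V$, and $\Ex_r\epsilon=0$. In particular, $\Ex\Xi(x_t)\le3(\chi_r+h_r^2q_r+h_r^2V)$.

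Average \eqref{eq:coco} over $i$ and use $2\langle x_t^i-\overline x_t,d_t^i\rangle\le10L\|x_t^i-\overline x_t\|^2+\|d_t^i\|^2/(10L)$. By Jensen's inequality, Lemma~\ref{lem:round} then applies to $\overline x_t-w^\star$ with level $V_K$ and $b_t=10L\Xi(x_t)-Q_t/(10L)$. With \eqref{eq:weights}, it gives
\begin{equation}\label{eq:mean}
\Omega_{r+1}e_{r+1}\le\Omega_re_r+240\kappa s_r^2\chi_r+\frac{128(s_r+20\kappa)V_K+960\kappa(q_r+V)}{\mu^2}-\frac{s_r^2q_r}{10\kappa\mu^2}.
\end{equation}
Next, expand the form $P_r-\Xi$, which lies between $0$ and $\tau\Xi$, at $v_{r+1}=w_r-\delta-\epsilon$. The cross term of $w_r$ and $\epsilon$ has mean zero. The cross term of $w_r$ and $\delta$ is at most $\frac12\Xi(w_r)+2\tau^2\Xi(\delta)$. Thus
\[p_{r+1}\le p_r-\tfrac12\chi_r+h_r^2(4\tau^2q_r+2\tau V).\]
Since $(s_{r+1}^2-s_r^2)p_r\le3s_r\tau\chi_r\le s_r^2\chi_r/4$ and $s_{r+1}h_r\le4/\mu$, it follows that
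\begin{equation}\label{eq:cons}
s_{r+1}^2p_{r+1}\le s_r^2p_r-\tfrac14s_r^2\chi_r+(64\tau^2q_r+32\tau V)/\mu^2.
\end{equation}
Let $\Psi_r=\Omega_re_r+960\kappa s_r^2p_r$, and add $960\kappa$ times \eqref{eq:cons} to \eqref{eq:mean}. The terms in $\chi_r$ cancel. The coefficient of $q_r$ is nonpositive, because $9600\kappa^2(1+64\tau^2)\le s_r^2$. Hence $\Psi_{r+1}-\Psi_r\lesssim(s_rV_K+\kappa\tau V)/\mu^2$. Also $\Psi_{r_0}\le4\Omega_{r_0}(e_{r_0}+\chi_{r_0})$. Together with \eqref{eq:early}, this gives
\[\Omega_Re_R\le\Psi_R\lesssim s_0^3\Delta_0+R(SV_K+\kappa\tau V)/\mu^2.\]
Dividing by $\Omega_R\ge S^3/2$ finishes the proof.
\end{proof}

This proof follows the mean-and-consensus approach of \cite{stich,kol}. The heterogeneity term is linear in the mixing time, whereas it is quadratic in \cite{kol,tks}, where models stay on fixed clients. The gain comes from random dispatch, an effect already observed in \cite{tele} in the non-convex setting.

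\section{Tightness Results}\label{sec:lower}

This section addresses two research questions (RQs).

\textbf{RQ1 (Lowest similarity):} Does the default rule of FedCross actually incur the error allowed by Theorem~\ref{thm:upper}?

\textbf{RQ2 (Load):} Is the factor $K\log_KD$ necessary for every $D$?

\subsection{Instance Settings}

Fix $L,\mu,\sigma,\zeta,E$ with $V>0$, and fix a constant $\gamma$. Our instances are two-dimensional:
\[f_c(x,x')=\phi(x)+g_cx+\tfrac\mu2(x'-b)^2,\qquad\sum_cg_c=0,\qquad w_0=w^\star=(0,b).\]
Noise acts only on the first coordinate, so the second stays at $b$. Below we identify each model with its first coordinate. By Jensen's inequality, the squared error is at least $(\Ex\overline w_R)^2$.

The \emph{spike instance} with parameter $q\in(0,1/2]$ has $\phi(x)=\mu x^2/2$, $b=J/\mu$, and $n_t^i=-J(I_t^i-\theta)$, where $I_t^i\in\{0,1\}$ has mean $\theta$. It comes in two versions.
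\begin{itemize}
\item If $\sigma^2/E\ge\zeta^2$, take any $N\ge K$ and $g_c=0$. Let the $I_t^i$ be independent, with $\theta=q/(KE)$ and $J=\sigma/\sqrt\theta$.
\item Otherwise, use exact gradients, $N=\lceil K/q\rceil$, $\theta=1/N$, $J=\zeta/\sqrt\theta$, and $g_c=-J(\mathbf1\{c=1\}-\theta)$. Here $I_t^i$ indicates that model $i$ is at client $1$.
\end{itemize}
Both versions satisfy Assumptions \ref{a1}--\ref{a3}. If $\mu\eta_t\le1$, all iterates stay in $[-b,b]$. Let $H=\theta J/\mu$, and let $a_r$ be the product of $1-\mu\eta_t$ over round $r$. Then
\begin{equation}\label{eq:spike}
v_{r+1}^i=a_rw_r^i+\epsilon_r^i-(1-a_r)H,\qquad H^2\ge\frac{qV}{4K\mu^2}.
\end{equation}
The spike vector $\epsilon_r\ge0$ is independent of the past, with $\Ex\epsilon_r^i=(1-a_r)H$ and
\begin{equation}\label{eq:max}
\Pr(\epsilon_r\ne0)\le q,\qquad\Ex\max_i\epsilon_r^i\ge k_r:=(1-q)K(1-a_r)H.
\end{equation}
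For the last bound, sum $\epsilon_r^i\mathbf1\{\epsilon_r^j=0\text{ for all }j\ne i\}$ over $i$. The coordinates are independent in the first version, and at most one is nonzero in the second.

Finally, put $A_r=a_r\cdots a_{R-1}$ and $A_R=1$. The weights $A_{r+1}-A_r=A_{r+1}(1-a_r)$ are nonnegative and sum to $1-A_0$.

\subsection{Lower Bounds (RQ1 and RQ2)}

\begin{lemma}[Drift under lowest similarity]\label{lem:low}
Let $\mu\eta_t\le1$ and $\rho=(1-q)(1-4\gamma/3)$. On the spike instance, the lowest-similarity rule satisfies
\[\Ex\overline w_R\ge H\sum_{r<R}(A_{r+1}-A_r)\Big[\frac{(1-q)K\gamma}3\sum_{n=0}^{R-r-1}\rho^n-1\Big].\]
\end{lemma}

\begin{proof}
Let $l$ and $u$ be the smallest and largest uploads in a round. Cosine similarity decreases with the difference between the angles $\arctan(x/b)$, so every model selects an upload equal to $l$ or $u$. On $[-b,b]$, the derivative of the angle lies in $[1/(2b),1/b]$. Hence a model at $v$ can select $l$ only if $v-l\ge(u-l)/3$. Since $\gamma\le1/2$, every fused model is at least $l+\frac\gamma3(u-l)$. The model at $u$ is fused to a value of at least $u-\gamma(u-l)$.

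Now consider local training, ignoring the common shift in \eqref{eq:spike}. The smallest upload is at least $a_r\min_iw_r^i$. The largest equals $a_r\max_iw_r^i$ if $\epsilon_r=0$, and is at least $a_r\min_iw_r^i+\max_i\epsilon_r^i$ otherwise. Define $l_0=u_0=0$ and
\begin{align*}
l'_r&=a_rl_r-(1-a_r)H,&u'_r&=a_r\big((1-q)u_r+ql_r\big)+k_r-(1-a_r)H,\\
l_{r+1}&=(1-\tfrac\gamma3)l'_r+\tfrac\gamma3u'_r,&u_{r+1}&=\gamma l'_r+(1-\gamma)u'_r.
\end{align*}
By \eqref{eq:max} and independence, the expected minima and maxima satisfy these relations with ``$\ge$''. The coefficients of the variables are nonnegative, so induction gives $\Ex\min_iw_r^i\ge l_r$ and $\Ex\max_iw_r^i\ge u_r$.

The gap $\delta_r=u'_r-l'_r$ satisfies $\delta_r=a_r\rho\delta_{r-1}+k_r$, with $\delta_{-1}=0$. Also $l_{r+1}=a_rl_r+\frac\gamma3\delta_r-(1-a_r)H$. Unrolling both recursions shows that $l_R$ equals the stated bound.
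\end{proof}

\begin{lemma}[Drift under bounded load]\label{lem:tree}
Let $2\le D\le K-1$, $n=\lceil4\log_DK/\gamma\rceil$, $q=1/(2n)$, and $\mu\eta_t\le1$. On the spike instance, some rule of load at most $D$ satisfies
\[\Ex\overline w_R\ge H\sum_{r<R}(A_{r+1}-A_r)\Big[\frac K{16}\mathbf1\{r\le R-n\}-1\Big].\]
\end{lemma}

\begin{proof}
The rule labels the models $0,\dots,K-1$. Labels $0$ and $K-1$ select each other, and every other label $j$ selects $\lfloor j/D\rfloor$. No model selects itself, and the load is at most $D$. The server can compute $\epsilon_r$ from \eqref{eq:spike}. Whenever $\epsilon_r\ne0$, it relabels before aggregating, so that a model with the largest spike has label $0$. Otherwise it keeps the labels.

For fixed labels, the aggregation matrix $M$ is the transition matrix of a walk that moves to its collaborator with probability $\gamma$. From any label, the walk reaches $0$ in at most $1+\log_DK\le2\log_DK$ moves. By Markov's inequality, it does so within $n$ steps with probability at least $1/2$. After $j$ further steps, it is at $0$ with probability $\frac12(1+(1-2\gamma)^j)\ge\frac12$. So every entry in column $0$ of $M^n$ is at least $1/4$.

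Let $M_r$ be the matrix used in round $r$. By \eqref{eq:spike},
\[w_R=\sum_{r<R}A_{r+1}\big(M_{R-1}\cdots M_r\epsilon_r-(1-a_r)H\mathbf1\big),\]
and each vector $M_{R-1}\cdots M_r\epsilon_r$ is nonnegative. Let $r\le R-n$. With probability at least $1-nq=1/2$, independently of $\epsilon_r$, the next $n-1$ rounds contain no spike. In that case every entry of $M_{r+n-1}\cdots M_r\epsilon_r$ is at least $\frac14\max_i\epsilon_r^i$, and later row-stochastic matrices preserve this bound. Now use \eqref{eq:max} and $1-q\ge1/2$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\gamma_r=\gamma\in(0,1/2]$. In each case below, some instance satisfying Assumptions \ref{a1}--\ref{a3}, with bounded noise and $\Delta_0=0$, has the stated error.
\begin{enumerate}
\item[(a)] If $K\ge7$, the lowest-similarity rule has
\[\liminf_{R\to\infty}\Ex\|\overline w_R-w^\star\|^2\gtrsim\gamma KV/\mu^2.\]
\item[(b)] If $K\ge32$ and $2\le D\le K-1$, some rule of load at most $D$ has
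\[\liminf_{R\to\infty}\Ex\|\overline w_R-w^\star\|^2\gtrsim\gamma K\log_KD\cdot V/\mu^2.\]
\item[(c)] Let $K$ exceed an absolute constant, let $\kappa\ge2$, and fix $R\ge20\kappa$. With $m=\gamma R$, the lowest-similarity rule has
\[\Ex\|\overline w_R-w^\star\|^2\gtrsim\frac V{\mu^2R}\big(1+K\min\{m^2,m\}\big).\]
\end{enumerate}
Parts (a) and (b) hold for all deterministic learning rates with $0<\eta_t\le1/\mu$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. If $\sigma^2/E\ge\zeta^2$, the clients can be taken identical and $N\ge K$ is arbitrary.
\end{thm}

\begin{proof}
\emph{Parts (a) and (b).} As $R\to\infty$, we have $A_0\to0$ and $A_{R-n}\to1$ for each fixed $n$. So the total weight tends to $1$, while the weight of the last $n$ rounds tends to $0$.

For (a), take $q=\gamma/3$. Then $1-\rho\le5\gamma/3$ and $1-q\ge5/6$, so Lemma~\ref{lem:low} gives $\liminf\Ex\overline w_R\ge H(K/6-1)\ge HK/42$. For (b), Lemma~\ref{lem:tree} gives $\liminf\Ex\overline w_R\ge HK/32$, with $q\ge\frac\gamma{10}\log_KD$. In both cases, square and use \eqref{eq:spike}.

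\emph{Part (c).} Here $R\ge\max\{2s_0,40\}$, and the product defining $A_r$ telescopes:
\[A_r=\frac{(rE+\lambda-1)(rE+\lambda-2)}{(RE+\lambda-1)(RE+\lambda-2)}\le\frac{s_r^2}{S^2}.\]
In particular, $A_0\le1/9$ and $A_{\lceil R/2\rceil}\ge1/4$. Let $c_0$ be a small absolute constant, fixed in Case 2.

\emph{Case 1: $Km^2\ge c_0$.} Use the spike instance with $q=(\gamma+1/R)/3$. We have $\sum_{n<k}\rho^n\ge(1/k+1-\rho)^{-1}$, because $\rho^k\le(1+k(1-\rho))^{-1}$. For $r<\lceil R/2\rceil$, the inner sum in Lemma~\ref{lem:low} is therefore at least $3/(7(\gamma+1/R))$. These rounds have total weight at least $1/8$, so
\[\Ex\overline w_R\ge H\Big(\frac{Km}{112(1+m)}-1\Big).\]
For large $K$, we have $Km/(1+m)\ge\frac12\min\{K,\sqrt{c_0K}\}\ge224$. By \eqref{eq:spike} and $q=(1+m)/(3R)$,
\[(\Ex\overline w_R)^2\gtrsim\frac V{\mu^2R}\cdot\frac{Km^2}{1+m}.\]
This proves the claim, since $K\min\{m^2,m\}\gtrsim1$ in this case.

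\emph{Case 2: $Km^2<c_0$.} We use a piecewise quadratic loss, as in the FedAvg lower bounds of \cite{wood,glas}. Let $\phi'(x)=\frac32\mu x-\frac12\mu|x|$ and $b=1$. If $\sigma^2/E\ge\zeta^2$, take $g_c=0$ and independent noise $\pm\sigma$ with equal probabilities. Otherwise, use exact gradients and $N=2K$, with $g_c=\zeta$ for half of the clients and $g_c=-\zeta$ for the rest.

Let $y_t^i$ follow the same clients and noise as model $i$, but without aggregation. Fix $i$, drop it from the notation, and put $T=RE$. Then $\Ex y_{t+1}=(1-\frac32\mu\eta_t)\Ex y_t+\frac12\mu\eta_t\Ex|y_t|$, so
\begin{equation}\label{eq:kink}
\omega_T\Ex y_T=\frac\mu2\sum_{t<T}\beta_t\Ex|y_t|.
\end{equation}
The sequence $(-n_u)$ is determined by independent uniform signs, one per step or one per round. Define
\[U_t=-\sum_{u<t}\eta_un_u\prod_{u<j<t}(1-2\mu\eta_j).\]
The map $x\mapsto x-\eta_j\phi'(x)$ has slopes in $[1-2\mu\eta_j,1-\mu\eta_j]$. Hence both $y_t-U_t$ and $\operatorname{sgn}U_t$ are nondecreasing in each sign. Harris' inequality \cite{harris} states that nondecreasing functions of independent signs have nonnegative covariance. As $\Ex\operatorname{sgn}U_t=0$, we obtain
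\[\Ex|y_t|\ge\Ex[y_t\operatorname{sgn}U_t]\ge\Ex|U_t|\ge(\Ex U_t^2/3)^{1/2}.\]
The last step uses H\"older's inequality and $\Ex U_t^4\le3(\Ex U_t^2)^2$.

For $T/4\le u<T/2\le t<T$, we have $\eta_u\ge2/(\mu T)$, and the product in $U_t$ is at least $e^{-32}$. The interval $[T/4,T/2)$ contains at least $R/8$ full rounds. So $\Ex U_t^2\gtrsim V/(\mu^2R)$ for these $t$. By \eqref{eq:kink} and \eqref{eq:weights},
\begin{equation}\label{eq:bias}
\Ex y_T\gtrsim\sqrt{V/(\mu^2R)}.
\end{equation}

It remains to compare $w$ with $y$. Local training in round $r$ multiplies $\max_i|w^i-y^i|$ by at most $a_r$, and aggregation adds at most $2\gamma\max_j|y^j|$. Lemma~\ref{lem:round} gives $\Ex(y_{rE}^j)^2\lesssim SV/(\mu^2s_r^2)$. Therefore
\[\Ex\max_i|w_R^i-y_T^i|\lesssim\gamma\sum_{r=1}^R\frac{s_r^2}{S^2}\cdot\frac{\sqrt{KSV}}{\mu s_r}\le\sqrt{Km^2}\sqrt{\frac V{\mu^2R}}.\]
For small enough $c_0$, this is at most half of the lower bound in \eqref{eq:bias}. Thus $(\Ex\overline w_R)^2\gtrsim V/(\mu^2R)$, as required.
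\end{proof}

For RQ1, part (c) matches Theorem~\ref{thm:upper}. In its range, the worst-case error of the lowest-similarity rule, started at the optimum, is
\[\Theta\Big(\frac V{\mu^2}\Big[\frac1R+K\min\{\gamma^2R,\gamma\}\Big]\Big),\]
and no rule is worse by more than a constant factor. No constant $\alpha$, even one tuned to the horizon, gives this rule linear speedup in the worst case, whereas calibration does. Part (a) covers the default values $K=10$ and $\alpha=0.99$ of \cite{fedcross}, so the convergence theorem of that paper cannot be extended unchanged to its default rule.

For RQ2, part (b) matches the limit of Theorem~\ref{thm:upper} for every $D$. Capping the load at $2$ therefore reduces the worst-case error only by a factor of order $\log K$.

\subsection{Discussion}

\subsubsection{Communication and Privacy}
Decreasing $\gamma_r$ and calibration both run on the server and use only the uploaded models. Each client still receives one model and returns one model per round, and keeps no state.

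\subsubsection{Limitations}
Our bounds match in squared distance to the optimum. Converting them to loss values leaves a factor $\kappa$ between the two sides. For general $D$ we prove tightness only in the limit, and for the highest-similarity rule we do not determine the limiting error. The spike instances use rare, large updates, and the version driven by $\zeta$ needs many clients, so the error may be smaller under stronger tail assumptions. Finally, the analysis concerns strongly convex optimization and makes no claim about the test accuracy of the neural networks studied in \cite{fedcross}.

\section{Conclusions}\label{sec:con}

The known guarantee for FedCross covered one fixed selection rule under full participation and bounded gradients. We replaced it with a bound that covers all rules and needs neither condition. With a constant fusion weight, the worst-case limiting error is proportional to $\gamma K\log_KD$, and the lowest-similarity rule attains the largest possible order. Letting the fusion weight tend to zero restores convergence for every rule, and calibration on the server gives linear speedup.

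\end{document}
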